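# Sample Complexity of Strongly Convex Stochastic Integer Optimization under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zheng, Molinaro and Basu showed that smooth, strongly convex losses can be minimized over the integer points of a box with a number of samples that stays bounded as the box grows. We determine how far this guarantee extends to other constraints.

1. It fails for the Euclidean ball. We find the sample complexity over the integer points of a ball of radius $R$ up to absolute constants, for every radius, condition number and accuracy. It contains a new term that is *linear* in $R$ and depends on neither the dimension nor the condition number.
2. We find the worst-case sample complexity for intersections of $k$ balls, again up to absolute constants.
3. Under dilation of a convex body, the sample complexity stays bounded *if and only if* the body is a polytope with rational facet normals. One irrational linear inequality in two integer variables already makes learning impossible.

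## 1 Introduction

We consider the stochastic optimization problem

$$\min_{x\in X}F_D(x):=\mathbb E_{z\sim D}[f(x;z)],$$

where $X\subseteq\mathbb R^d$ is known and $D$ is observed through independent samples. The task is to return a point of $X$ with excess loss at most $\epsilon$, with probability at least $1-\delta$. The losses are $\mu$-strongly convex and $L$-smooth, with $\sigma$-sub-Gaussian increments. We write $\kappa=L/\mu$ and $\Lambda=\log(1/\delta)$.

Cheng, Zheng, Molinaro and Basu [3] proved two results for empirical risk minimization (ERM) in this model. Over any closed convex set, $O(\sigma^2(d+\Lambda)/(\mu\epsilon))$ samples suffice [3, Theorem 5.6]. Over the integer points of a large box, or over all of $\mathbb Z^d$, the optimal sample size for small $\epsilon$ is $\Theta(\sigma^2\kappa d(d+\Lambda)/\epsilon^2)$ [3, Theorem 5.5].

Neither bound grows with the feasible region, because strong convexity confines the near-optimal points to a small set. However, the continuous theorem allows every convex constraint, while the integer theorem covers only boxes. We show that a restriction of this kind is necessary, and we identify it exactly.

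**Table 1.** Sample complexity over the integer points of a region. The first three rows are in units of $\sigma^2/\epsilon^2$, specialized to $\epsilon\le c\mu d$ and $R^2\ge\kappa d$. In the other rows only $R$ varies.

| Region | Any algorithm, and ERM |
|---|---|
| Box of radius $R$, or $\mathbb R^d$ [3] | $\Theta(\kappa d(d+\Lambda))$ |
| Euclidean ball of radius $R$ | $\Theta(\kappa d(d+\Lambda)+R\Lambda)$ |
| Worst intersection of $k\le d$ such balls | $\Theta(\kappa d(d+\Lambda)+Rk+R\Lambda\sqrt{\log(ek)})$ |
| $RK$, for a polytope $K$ with rational normals | bounded |
| $RK$, for any other convex body $K$ | tends to $\infty$ |
| $\ell_p$ ball of radius $R$, $2\le p<\infty$ | $\Theta(R^{2-2/p})$ |

### 1.1 Our contributions and relation to prior work

**The Euclidean ball.** The integer points of the Euclidean ball are studied in [3] for Lipschitz losses only. For smooth, strongly convex losses, uniform convergence gives a bound quadratic in $R$, while the box suggests no dependence on $R$. Theorem 3.1 shows that the true dependence is linear. In particular, a large disc is harder than both a square and the whole plane.

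The lower bound comes from two optimal points at distance of order $\sqrt R$. Covering a region of that diameter would give an upper bound with a term $Rd$. We remove the factor $d$ by a parity argument, which shows that at large scales the near-optimal points are controlled by a single real parameter. For $k$ balls there are $k$ parameters, and Theorem 3.2 gives the resulting tight rate.

**General constraints.** Theorem 4.1 characterizes the closed sets over which learning is possible, in terms of the distance between two points that are both nearest to a common target. Theorem 4.2 uses this to classify the convex bodies that can replace the box.

**Related work.** We take the model, the use of chaining on level sets, and the two-variable shear behind the $\kappa d$ term from [3]. Yang and Yuan [14] express the minimax regret for linear losses through the Gaussian width of the entire feasible set. That non-unique nearest points cause slow rates is known from Lee, Bartlett and Williamson [9] and Mendelson [10]. The parameter in Theorem 4.1 is a close relative of the nonconvexity measures of Starr, Cassels and Wegmann, surveyed in [6].

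For rational polytopes we use the cone decomposition behind the proximity theorems of Cook, Gerards, Schrijver and Tardos [4] and Hochbaum and Shanthikumar [7]. Replacing two integer points by two others with the same sum is standard in discrete convex analysis [11]. Kocuk and Morán Ramírez [8] study integrality gaps under nonlinear convex constraints.

The integer hull of a disc has $\Theta(R^{2/3})$ vertices [2], so its average edge is much shorter than $\sqrt R$. The scale $\sqrt R$ appears in Ari and Hildebrand [1, Section 6.2], who exhibit discs on which a linear objective has $\Theta(\sqrt R)$ integer maximizers. Those maximizers are consecutive lattice points on a line, so strong convexity breaks the distant ties. To our knowledge, the sample complexity bounds below and the entropy estimate behind them are new.

## 2 Preliminaries

Throughout, $d\ge2$, $\epsilon>0$ and $0<\delta\le1/4$. The norm is Euclidean, and $B(o,R)$ is the closed ball with center $o$ and radius $R$. The letters $c,C$ denote positive absolute constants that may change from line to line.

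Let $X\subseteq\mathbb R^d$ be nonempty and closed. Each loss $f(\cdot\,;z)$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. As in [3], a distribution $D$ is *admissible* if $F_D$ is finite and, for all $x,y\in X$ and $\lambda\in\mathbb R$,

$$\mathbb E\exp\big(\lambda[f(x;z)-f(y;z)-F_D(x)+F_D(y)]\big)\le\exp\big(\lambda^2\sigma^2\|x-y\|^2/2\big).$$

ERM returns a minimizer over $X$ of $F_S=\frac1m\sum_{i=1}^m f(\cdot\,;z_i)$. We adopt the measurability conventions of [3].

Let $m_X^\star$ be the least sample size at which some $X$-valued algorithm is $\epsilon$-optimal with probability at least $1-\delta$ under every admissible distribution. Define $m_X^{\rm ERM}$ in the same way for ERM. Both are taken in the worst case over loss maps, and $m_X^\star\le m_X^{\rm ERM}$. Our upper bounds hold for every tie-breaking rule.

All our lower bounds use the admissible instances

$$f(x;z)=q(x)-\langle z,x\rangle,\qquad z\sim N(\theta,\sigma^2I_d),\tag{1}$$

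where $q$ is a known $\mu$-strongly convex, $L$-smooth quadratic and $\theta$ is unknown.

For a $\mu$-strongly convex, $L$-smooth objective $F$, put

$$F^\star=\min_XF,\qquad T_s=\{x\in X:F(x)\le F^\star+s\}.$$

Let $\Pi_X(o)$ be the set of points of $X$ nearest to $o$. The *tie length* of $X$ is

$$t(X)=\sup_{o\in\mathbb R^d}\operatorname{diam}\Pi_X(o).$$

## 3 Stochastic Optimization over the Integer Points of Euclidean Balls

For $R\ge1$, define

$$\rho^2=\min\{\kappa d+\epsilon/\mu,\ R^2\},\qquad H_2(d,R)=\min\{d,\lfloor R^2\rfloor\}\log\frac{ed}{\min\{d,\lfloor R^2\rfloor\}}.$$

The second quantity is the entropy term of [3]. It is at most $d$, with equality when $R^2\ge d$.

**Theorem 3.1.** *Let $R\ge1$ and $X=B(0,R)\cap\mathbb Z^d$, and set*

$$M=\frac{\sigma^2}{\epsilon^2}\Big[\rho^2\big(H_2(d,R)+\Lambda\big)+R\Lambda\Big].$$

*Then $cM\le m_X^\star\le m_X^{\rm ERM}\le\lceil CM\rceil$.*

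The proofs for this section are in Appendix B. We first describe the ideas behind the term $R\Lambda$.

For the lower bound, consider the two highest rows of lattice points in a disc. The lower row extends beyond the upper one by order $\sqrt R$. As a target point moves horizontally above the disc, its nearest feasible point must at some moment leave the upper row. At that moment it jumps by order $\sqrt R$. Choosing correctly between the two tied points takes order $\sigma^2R\Lambda/\epsilon^2$ samples.

For the upper bound, attach to each $x\in X$ a vector $\chi(x)\in\{0,\pm1\}^d$ congruent to $x$ modulo $2$. Its signs can be chosen so that $\phi(x)=\langle x,\chi(x)\rangle/R$ is bounded by an absolute constant. We prove that all $x,y\in T_s$ satisfy

$$\|x-y\|\le4\sqrt{\kappa d+s/\mu}+2\sqrt{R\,|\phi(x)-\phi(y)|}.$$

Above the scale of the first term, $T_s$ is therefore no harder to cover than an interval of length $O(R)$ in the square-root metric. The entropy integral of that interval is $O(\sqrt R)$, whatever the dimension.

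The hard instance for $R\Lambda$ is neither ill-conditioned nor unusually steep. It uses $q(x)=\frac\mu2\|x-o\|^2$ with $\|o\|\le3R$. This function is $4\mu R$-Lipschitz on the ball, where every $\mu$-strongly convex function has Lipschitz constant at least $\mu R$.

The absence of $d$ from the new term is special to having few constraints.

**Theorem 3.2.** *Let $R\ge\sqrt d$ and $1\le k\le2^d$, and set*

$$M_k=\frac{\sigma^2}{\epsilon^2}\Big[\rho^2(d+\Lambda)+R\min\{k,d\}\sqrt{\log(e+k/d)}+R\Lambda\sqrt{\log(ek)}\Big].$$

*Every nonempty set $X=\mathbb Z^d\cap\bigcap_{i=1}^kB(o_i,R)$ satisfies $m_X^{\rm ERM}\le\lceil CM_k\rceil$. Moreover, for every choice of the parameters, some such set satisfies $m_X^\star\ge cM_k$.*

## 4 Stochastic Optimization under General Constraints

We next ask which feasible sets admit a bound that ignores their size. The proofs for this section are in Appendix C.

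**Theorem 4.1.** *For every nonempty closed $X\subseteq\mathbb R^d$,*

$$c\,\frac{\sigma^2t(X)^2}{\epsilon^2}\Lambda\le m_X^\star\le m_X^{\rm ERM}\le\left\lceil C\sigma^2\left(\frac{\kappa\,t(X)^2}{\epsilon^2}+\frac1{\mu\epsilon}\right)(d+\Lambda)\right\rceil.$$

*In particular, the sample complexity is finite if and only if $t(X)<\infty$.*

Convex sets have $t(X)=0$, which recovers [3, Theorem 5.6]. For integer points we obtain the following classification. A convex body is a compact convex set with nonempty interior. A polytope has *rational normals* if it equals $\{x:Ax\le b\}$ for an integer matrix $A$ and a real vector $b$.

**Theorem 4.2.** *Fix a convex body $K\subseteq\mathbb R^d$ and the parameters $\mu,L,\sigma,\epsilon,\delta$. Let $X_R=RK\cap\mathbb Z^d$, and let $R\to\infty$.*

1. *If $K$ is a polytope with rational normals, then $m_{X_R}^{\rm ERM}$ stays bounded.*
2. *For every other $K$, we have $m_{X_R}^\star\to\infty$.*
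3. *If $K$ has a $C^2$ boundary with positive Gaussian curvature, both sample complexities are $\Theta(R)$. If $K$ is the unit $\ell_p$ ball with $2\le p<\infty$, both are $\Theta(R^{2-2/p})$. The implied constants depend on the fixed data.*

As $p$ grows, the $\ell_p$ ball approaches the box. Its exponent nevertheless approaches $2$, the exponent of uniform convergence, while the exponent for the box is $0$.

**Example 4.3 (One inequality prevents learning).** Let $X=\{x\in\mathbb Z^2:x_2\le\sqrt2\,x_1\}$. We show that $t(X)=\infty$, so that $m_X^\star=\infty$ even when $\kappa=1$.

Let $\nu$ be the outer unit normal of the half-plane, and let $h(x)=-\langle\nu,x\rangle$. By irrationality, there are $w\in X$ with $\eta:=h(w)>0$ arbitrarily small. Among the points $y\in X$ with $h(y)<\eta$, choose one minimizing

$$\lambda=\frac{\|y-w\|^2}{2(\eta-h(y))}.$$

The origin is a candidate, and the ratio is at least $\|y-w\|^2/(2\eta)$, so the minimum exists. For $o=w+\lambda\nu$ and every $x\in X$,

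$$\|x-o\|^2-\|w-o\|^2=\|x-w\|^2-2\lambda(\eta-h(x))\ge0,$$

with equality at $x=y$. Hence $w,y\in\Pi_X(o)$. The nonzero integer vector $y-w$ satisfies $|\langle\nu,y-w\rangle|\le\eta$. No nonzero integer vector is orthogonal to $\nu$, so $\|y-w\|\to\infty$ as $\eta\to0$.

## Appendix A. Learning-theoretic tools

For compact $T\subseteq\mathbb R^d$, let $N(r,T)$ be its covering number at radius $r$, and let $J(T)=\int_0^\infty\sqrt{\log N(r,T)}\,dr$. We use three standard facts.

- **Volume.** If $\operatorname{diam}T\le r_0$, then $N(r,T)\le(3r_0/r)^d$ for $0<r\le r_0$. Hence $J(T)\le Cr_0\sqrt d$.
- **Counting.** At most $\binom{2k+n}{n}$ vectors in $\mathbb Z^k$ have $\ell_1$ norm at most $n$. Indeed, each is a sum of $n$ elements of $\{0,\pm e_1,\dots,\pm e_k\}$.
- **Chaining** ([13, Theorem 8.1.6]; see also [3, Lemma E.2]). Suppose a process with continuous paths on $T$ satisfies $\mathbb Ee^{\lambda(G_x-G_y)}\le e^{\lambda^2a^2\|x-y\|^2/2}$ for all $x,y,\lambda$. Then, for $u\ge0$, with probability at least $1-2e^{-u^2}$,
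$$\sup_{x,y\in T}|G_x-G_y|\le Ca\,\big(J(T)+u\operatorname{diam}T\big).$$

The first lemma is a form of the peeling argument in [3].

**Lemma A.1.** *Suppose that for every population objective and every $s\ge\epsilon$,*

$$J(T_s)\le W\sqrt{s/\epsilon},\qquad\operatorname{diam}T_s\le U\sqrt{s/\epsilon}.$$

*Then $m_X^{\rm ERM}\le\lceil C\sigma^2(W^2+U^2\Lambda)/\epsilon^2\rceil$.*

*Proof.* The process $G=F_D-F_S$ satisfies the chaining hypothesis with $a=\sigma/\sqrt m$. For $j\ge1$, apply chaining on $T_{2^j\epsilon}$ with $u_j^2=\log(2^{j+1}/\delta)\le2j\Lambda$. The failure probabilities sum to at most $\delta$. Outside these events, for all $j\ge1$,

$$\sup_{x,y\in T_{2^j\epsilon}}|G_x-G_y|\le\frac{C\sigma2^{j/2}}{\sqrt m}\big(W+U\sqrt{2j\Lambda}\big)\le2^{j-1}\epsilon.$$

The last step holds for the stated sample size because $j\le2^j$.

Let $\hat x$ and $x^\star$ be empirical and population minimizers. The excess loss of $\hat x$ is at most $G_{\hat x}-G_{x^\star}$. It therefore lies in none of the intervals $(2^{j-1}\epsilon,2^j\epsilon]$, so it is at most $\epsilon$. ∎

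For the lower bounds, fix $q$ as in (1) and let $q^\star=\min_Xq$. Call $x\in X$ *good for $\theta$* if it is $\epsilon$-optimal over $X$ for $q-\langle\theta,\cdot\rangle$. The next lemma consists of the two-point method and a version of Fano's inequality (compare [5]).

**Lemma A.2.**

*(a) If $x,y\in X$ and $q(x),q(y)\le q^\star+\epsilon$, then $m_X^\star\ge\sigma^2\|x-y\|^2\Lambda/(200\epsilon^2)$.*

*(b) Let $\Theta\subseteq B(0,\gamma)$ be finite. If each $x\in X$ is good for at most a fraction $e^{-h}$ of $\Theta$, then $m_X^\star\gamma^2/(2\sigma^2)\ge\frac34h-\log2$.*

*Proof.* Consider an algorithm that succeeds with $m$ samples.

(a) Assume $x\ne y$, and put $\theta=5\epsilon(x-y)/\|x-y\|^2$. Suppose $w$ is good for both $\theta$ and $-\theta$. Comparing it with $x$ and with $y$, respectively, and adding gives

$$2q(w)\le q(x)+q(y)-5\epsilon+2\epsilon<2q^\star.$$

This is impossible. So the algorithm yields a test between $\theta$ and $-\theta$ with both error probabilities at most $\delta$. The data processing inequality for KL divergence gives

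$$\frac{2m\|\theta\|^2}{\sigma^2}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac\Lambda4.$$

Substituting $\|\theta\|=5\epsilon/\|x-y\|$ proves the claim.

(b) Let $P$ be the joint law of a uniform $\theta\in\Theta$ and its sample. Let $Q$ be the law under which the sample is instead drawn from $N(0,\sigma^2I_d)$, independently of $\theta$. Then $\mathrm{KL}(P\|Q)\le m\gamma^2/(2\sigma^2)$.

The event $E$ that the output is good for $\theta$ has $P(E)\ge3/4$ and $Q(E)\le e^{-h}$. Data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. ∎

**Lemma A.3.** *Let $1\le n\le d$, and let $u(x)\in\mathbb R^n$ be $(x_1,\dots,x_n)$ minus a fixed vector. Suppose that, for some $\ell>0$ and $A\ge1$:*

*(i) for each $b\in\{\pm1\}^n$, some $x^b\in X$ has $q(x^b)\le q^\star+\epsilon$ and $\langle b,u(x^b)\rangle\ge\ell\sqrt n$;*

*(ii) each $x\in X$ with $\|u(x)\|>A\ell$ has $q(x)-q^\star\ge4\epsilon\|u(x)\|/\ell$.*

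*Then $m_X^\star\ge cA^{-2}\sigma^2\ell^2(n+\Lambda)/\epsilon^2$.*

*Proof.* Let $\theta_b=\frac{4\epsilon}{\ell\sqrt n}(b,0)$, which has norm $4\epsilon/\ell$. If $x$ is good for $\theta_b$, comparison with $x^b$ gives

$$q(x)-q^\star+2\epsilon\le\frac{4\epsilon}{\ell\sqrt n}\langle b,u(x)\rangle.$$

Thus $\langle b,u(x)\rangle\ge\ell\sqrt n/2$, and (ii) forces $\|u(x)\|\le A\ell$. By Hoeffding's inequality, a fixed $x$ is good for at most a fraction $\exp(-n/(8A^2))$ of the vectors $\theta_b$.

Put $Z=m_X^\star\epsilon^2/(\sigma^2\ell^2)$. Lemma A.2(b) gives $8Z\ge3n/(32A^2)-\log2$. By (i), $\|x^b-x^{-b}\|\ge2\ell$, so Lemma A.2(a) gives $50Z\ge\Lambda\ge\log2+\Lambda/2$. Adding the two inequalities proves the lemma. ∎

## Appendix B. Proofs for Euclidean balls

### B.1 The structure of near-optimal sets

**Lemma B.1 (Exchange).** *Let $x,y\in T_s$ and $x',y'\in X$ satisfy $x'+y'=x+y$. Then*

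$$\|x-y\|^2\le\kappa\|x'-y'\|^2+8s/\mu.$$

*In particular, if $x,y\in\Pi_X(o)$, then $\|x-y\|\le\|x'-y'\|$.*

*Proof.* Let $w$ be the common midpoint. Smoothness and strong convexity give

$$2F^\star\le F(x')+F(y')\le2F(w)+\tfrac L4\|x'-y'\|^2\le2F^\star+2s-\tfrac\mu4\|x-y\|^2+\tfrac L4\|x'-y'\|^2.$$

For the last assertion, take $F=\|\cdot-o\|^2$ and $s=0$. ∎

For the rest of this subsection, let $X=\mathbb Z^d\cap\bigcap_{i=1}^kB(o_i,R)$ and $r_s=4\sqrt{\kappa d+s/\mu}$.

**Lemma B.2.** *There is a map $\phi:X\to\mathbb R^k$ such that $\sum_{i=1}^ke^{\phi_i(x)^2/4}\le2k$ for every $x\in X$, and*

$$\|x-y\|\le r_s+2\sqrt{R\,\|\phi(x)-\phi(y)\|_\infty}\qquad\text{for all }x,y\in T_s.\tag{2}$$

*Proof.* For $x\in X$, let $\chi(x)$ be zero on the coordinates where $x$ is even, and an independent random sign on each other coordinate. Set

$$\phi_i(x)=\langle x-o_i,\chi(x)\rangle/R.$$

This is a Rademacher sum of variance at most $1$. With $g$ an independent standard Gaussian,

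$$\mathbb Ee^{\phi_i^2/4}=\mathbb Ee^{g\phi_i/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

So for each $x$ we can fix the signs to satisfy the first assertion.

Now let $x,y\in T_s$ and $\eta=R\|\phi(x)-\phi(y)\|_\infty$. If $\|x-y\|\le4\sqrt d+2\sqrt\eta$, then (2) holds. Otherwise, define

$$x'=\frac{(x+\chi(x))+(y-\chi(y))}2,\qquad y'=\frac{(x-\chi(x))+(y+\chi(y))}2.$$

All four vectors in parentheses lie in $2\mathbb Z^d$, so $x'$ and $y'$ are integral. For each $i$, the parallelogram identity gives

$$\begin{aligned}\|x'-o_i\|^2&=\tfrac12\|x+\chi(x)-o_i\|^2+\tfrac12\|y-\chi(y)-o_i\|^2-\tfrac14\|x-y+\chi(x)+\chi(y)\|^2\\&\le R^2+d+\eta-(\sqrt d+\sqrt\eta)^2\le R^2.\end{aligned}$$

Hence $x'\in X$, and symmetrically $y'\in X$. We have $x'+y'=x+y$ and $\|x'-y'\|\le2\sqrt d$. Lemma B.1 now gives $\|x-y\|^2\le4\kappa d+8s/\mu\le r_s^2$. ∎

**Lemma B.3.** *For every $s\ge0$,*

$$(\operatorname{diam}T_s)^2\le C\Big(r_s^2+R\sqrt{\log(ek)}\Big),\qquad J(T_s)^2\le C\Big(dr_s^2+R\min\{k,d\}\sqrt{\log(e+k/d)}\Big).$$

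*Proof.* Lemma B.2 gives $\|\phi(x)\|_\infty\le2\sqrt{\log(2k)}$. The diameter bound then follows from (2).

For $h>0$, label $x$ by the vector $\nu\in\mathbb Z^k$ obtained by rounding each $\phi_i(x)/h$ toward zero. Then

$$\|\nu\|_1\big(e^{h^2/4}-1\big)\le\sum_i\big(e^{h^2\nu_i^2/4}-1\big)\le k.$$

So there are at most $\binom{2k+n}{n}$ labels, where $n=\lfloor k/(e^{h^2/4}-1)\rfloor$. For $h\le1$, this number is at most $(e(1+2/h^2))^{2k}$. For $h\ge1$, we use

$$\binom{2k+n}{n}=\sum_j\binom{2k}{j}\binom nj\le\sum_j\frac{(2kn)^j}{(j!)^2}\le e^{2\sqrt{2kn}}.$$

In both cases, the logarithm of the number of labels is at most $Cke^{-h^2/8}\log(e+1/h)$.

Put $h_0=4\sqrt{\log\max\{1,k/d\}}$. For $h\ge h_0$, we have $ke^{-h^2/16}\le\min\{k,d\}$. The logarithm of the number of labels is then at most

$$E(h):=C\min\{k,d\}\,e^{-h^2/16}\log(e+1/h).$$

By (2), points of $T_s$ with the same label are within $r_s+3\sqrt{Rh}$ of each other. Let $r_0=\max\{2r_s,6\sqrt{Rh_0}\}$. For $r\ge r_0$, the choice $h=r^2/(36R)$ partitions $T_s$ into at most $e^{E(h)}$ sets of diameter at most $r$. For $r<r_0$, apply the volume bound to each part of the partition at scale $r_0$. Since $E$ is decreasing, for all $r>0$ we get

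$$\log N(r,T_s)\le E\Big(\frac{r^2}{36R}\Big)+\mathbf 1\{r<r_0\}\,d\log\frac{3r_0}{r}.$$

Taking square roots and integrating gives $J(T_s)\le C\sqrt{R\min\{k,d\}}+Cr_0\sqrt d$. The claim follows because $dh_0\le4\min\{k,d\}\sqrt{\log(e+k/d)}$. ∎

### B.2 Proof of the upper bounds in Theorems 3.1 and 3.2

Suppose first that $\rho<R$. Then $R^2>d$, so $H_2(d,R)=d$. Also $r_s\le4\rho\sqrt{s/\epsilon}$ for $s\ge\epsilon$. Both upper bounds follow from Lemmas A.1 and B.3, with $k=1$ for Theorem 3.1.

Suppose next that $\rho=R$. Every $T_s$ has diameter at most $2R$, so $J(T_s)\le CR\sqrt d$. Lemma A.1 gives Theorem 3.2, and it gives Theorem 3.1 when $R^2\ge d$.

It remains to treat the centered ball with $n=\lfloor R^2\rfloor<d$. Every $x\in X$ has $\|x\|_1\le\|x\|^2\le n$, so

$$\log|X|\le n\log(3ed/n)\le3H_2(d,R).$$

Thus $J(T_s)\le2R\sqrt{3H_2(d,R)}$, and Lemma A.1 applies again. ∎

### B.3 Proof of the lower bound in Theorem 3.1

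It suffices to prove the two terms of $M$ separately. The term $R\Lambda$ follows from Lemma A.2(a), with $q=\frac\mu2\|\cdot-o\|^2$, and the next lemma.

**Lemma B.4.** *For $R\ge1$ and $X=B(0,R)\cap\mathbb Z^d$, there is $o\in B(0,3R)$ with $\operatorname{diam}\Pi_X(o)\ge\sqrt R/20$.*

*Proof.* For $R<400$, take $o=e_1/2$. Otherwise, put

$$N=\lfloor R\rfloor,\qquad a_0=\Big\lfloor\sqrt{R^2-N^2}\Big\rfloor,\qquad a_1=\Big\lfloor\sqrt{R^2-(N-1)^2}\Big\rfloor.$$

The two square roots are at most $\sqrt{2R}$ and $2\sqrt R$, respectively. Since $R\ge400$,

$$a_1-a_0\ge\frac{2N-1}{(2+\sqrt2)\sqrt R}-1\ge\frac{\sqrt R}2.$$

Let $X'=\{x\in X:x_2=N\}$ and $X''=X\setminus X'$. Consider the targets $o_\xi=(\xi,2N,0,\dots,0)$ for $0\le\xi\le5\sqrt R$. They all lie in $B(0,3R)$.

At $\xi=0$, the set $X'$ is strictly closer to $o_\xi$ than $X''$ is. At $\xi=5\sqrt R$, the nearest point of $X'$ is $(a_0,N,0,\dots,0)$. The point $(a_1,N-1,0,\dots,0)\in X''$ is strictly closer, because

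$$(a_1-a_0)(2\xi-a_0-a_1)\ge3R>2N+1.$$

By continuity, for some $\xi$ the set $\Pi_X(o_\xi)$ contains points $x\in X'$ and $y\in X''$.

Both points vanish outside the first two coordinates, since zeroing the others preserves feasibility and would reduce the distance. Hence

$$(\xi-x_1)^2-(\xi-y_1)^2=(2N-y_2)^2-N^2\ge2N+1\ge R.$$

In particular, $|\xi-y_1|\le|\xi-x_1|\le7\sqrt R$. The left side is therefore at most $14\sqrt R\,|x_1-y_1|$, which gives $\|x-y\|\ge\sqrt R/14$. ∎

We now prove $m_X^\star\ge c\sigma^2\rho^2(H_2(d,R)+\Lambda)/\epsilon^2$.

*Small radius: $R^2<d/64$.* Here $\rho=R$. Put $n=\lfloor R^2\rfloor\ge R^2/2$ and $q(x)=\frac\mu2\|x-\frac12\mathbf 1\|^2$. Every binary vector minimizes $q$ over $\mathbb Z^d$. For each binary vector $a$ of weight $n$, let $\theta_a=4\epsilon a/n$.

If $x$ is good for $\theta_a$, comparison with $a$ gives $\langle a,x\rangle\ge3n/4$. Since $\|x\|^2\le n$, Cauchy–Schwarz shows that the supports of $a$ and $x$ share at least $n/2$ coordinates. The support of $x$ has size at most $n$. By a union bound over its subsets, $x$ is good for at most a fraction

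$$2^n(n/d)^{n/2}\le e^{-H_2(d,R)/4}$$

of the vectors $\theta_a$, where we used $d/n\ge64$.

With $Z=m_X^\star\epsilon^2/(\sigma^2n)$, Lemma A.2(b) gives $8Z\ge\frac3{16}H_2(d,R)-\log2$. Lemma A.2(a), applied to $0$ and $a$, gives $200Z\ge\Lambda\ge\log2+\Lambda/2$. Adding proves the claim.

*Large radius: $R^2\ge d/64$.* Set

$$n=\lfloor\min\{d/2,R^2\}\rfloor,\qquad\tau=\max\big\{1,\lfloor\rho/\sqrt{12d}\rfloor\big\},\qquad\ell=\tau\sqrt n/2.$$

Then $n\ge d/128$ and $\ell\ge c\rho$. If $\tau\ge2$, then also $12d\tau^2\le\rho^2$. Use the shifted coordinates

$$x=\big(u+\tfrac\tau2\mathbf 1,\ v+\tfrac12\mathbf 1,\ w\big),\qquad u,v\in\mathbb R^n,\quad w\in\mathbb R^{d-2n}.\tag{3}$$

We choose $q$ so that condition (i) of Lemma A.3 holds.

If $\tau=1$ or $6d\tau^2\le\epsilon/\mu$, take $q=\frac\mu2(\|u\|^2+\sum_{i>n}x_i^2)$. Let $x^b$ have $u=\tau b/2$ and $x_i=0$ for $i>n$. This point is integral, and $\|x^b\|^2\le n\tau^2\le R^2$. It minimizes $q$ over $\mathbb Z^d$ when $\tau=1$. Otherwise, $q(x^b)=\mu n\tau^2/8\le\epsilon$.

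In the remaining case, $12d\tau^2\le\kappa d+\epsilon/\mu$ forces $\kappa\ge6\tau^2$. We use a variant of the shear in [3, Lemma E.4]:

$$\begin{aligned}q&=\tfrac\mu2\big(\|u\|^2+\|v\|^2+\|w\|^2+\|u-2\tau v\|^2\big)\\&=\tfrac\mu2\big(2\|u-\tau v\|^2+(1+2\tau^2)\|v\|^2+\|w\|^2\big).\end{aligned}$$

By the first expression, the eigenvalues of the Hessian lie between $\mu$ and $\mu(2+4\tau^2)\le L$. By the second, the integer points $x^b$ with $(u,v,w)=(\tau b/2,b/2,0)$ minimize $q$ over $\mathbb Z^d$. They are feasible because $n(\tau^2+1)\le R^2$.

It remains to check condition (ii). For both choices, $q\ge\frac\mu2\|u\|^2$ and $q^\star\le\frac32\mu\ell^2$. If $\rho=R$, every feasible point has $\|u\|\le R+\ell\le A\ell$ for an absolute constant $A$, so (ii) is vacuous. If $\rho<R$, then $\epsilon\le\mu\rho^2\le C\mu\ell^2$. For a large enough absolute constant $A$, the inequality $\|u\|>A\ell$ then implies

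$$q-q^\star\ge\tfrac\mu4\|u\|^2\ge4\epsilon\|u\|/\ell.$$

Lemma A.3 gives $m_X^\star\ge c\sigma^2\rho^2(d+\Lambda)/\epsilon^2$. Since $H_2(d,R)\le d$, this completes the proof. ∎

### B.4 Proof of the lower bound in Theorem 3.2

**Lemma B.5.** *Let $R\ge\sqrt d$, and let $g,j$ be positive integers with $n=gj\le d/2$. There is an intersection of at most $g2^j$ balls of radius $R$ whose set $X$ of integer points is nonempty and satisfies*

$$m_X^\star\ge c\sigma^2R\sqrt j\,(n+\Lambda)/\epsilon^2.$$

*Proof.* If $R\sqrt j<2n$, then $R\sqrt j\le d\le\rho^2$, and one ball suffices by Theorem 3.1. Otherwise, set

$$\tau=\Big\lfloor\sqrt{R\sqrt j/(2n)}\Big\rfloor\ge1,\qquad r^2=\frac{n(1+\tau^2)}4,\qquad R'=\sqrt{R^2-r^2}.$$

Here $r^2\le R\sqrt j/4\le R^2/4$, so $R'\ge\sqrt3R/2$.

Use the coordinates $y=(u,v,w)$ from (3), and split $\{1,\dots,n\}$ into $g$ groups of size $j$. For each group $I$ and each $\eta\in\{\pm1\}^I$, let $a_{I,\eta}$ be the unit vector with

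$$\langle a_{I,\eta},y\rangle=\frac{\sum_{i\in I}\eta_i(\tau v_i-u_i)}{\sqrt{j(1+\tau^2)}}.$$

The intersection of the balls $B(-R'a_{I,\eta},R)$ is described by

$$\|y\|^2+\frac{2R'}{\sqrt{j(1+\tau^2)}}\max_I\sum_{i\in I}|\tau v_i-u_i|\le r^2.\tag{4}$$

The integer point with coordinates $y=(\tau\mathbf 1/2,\mathbf 1/2,0)$ satisfies (4), so $X$ is nonempty. For every feasible point and every group,

$$\sum_{i\in I}|\tau v_i-u_i|\le\frac{r^2\tau\sqrt{2j}}{2R'}\le\frac{\tau j}4.$$

Integer points have $|v_i|\ge1/2$. Hence every point of $X$ satisfies $\|u\|_1\ge\tau n/4$.

Take $q=\frac\mu2\|y\|^2$ and $\ell=\tau\sqrt n/4$. Negating any pair $(u_i,v_i)$ preserves integrality, (4) and $q$. So for each $b\in\{\pm1\}^n$, some minimizer of $q$ over $X$ has $\langle b,u\rangle=\|u\|_1\ge\ell\sqrt n$. Every feasible point also has $\|u\|\le r\le3\ell$. Lemma A.3 therefore applies with $A=3$, and $\ell^2\ge R\sqrt j/128$. ∎

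We finish by obtaining each term of $M_k$ separately. Balls may be repeated, so Theorem 3.1 gives the first term and settles $k=1$. Let $2\le k\le2^d$. Each choice below satisfies $g2^j\le k$ and $gj\le d/2$.

*Dimension term.* If $k\le2d$, take $j=1$ and $g=\lfloor\min\{k,d\}/2\rfloor$. If $k>2d$, take $j=\lfloor\min\{\log_2(k/d),d/2\}\rfloor$ and $g=\lfloor d/(2j)\rfloor$. In both cases, $n\ge c\min\{k,d\}$ and $j\ge c\log(e+k/d)$. Lemma B.5 gives the second term.

*Confidence term.* Take $g=1$ and $j=\lfloor\min\{\log_2k,d/2\}\rfloor\ge c\log(ek)$. Lemma B.5 gives the third term.

The set corresponding to the largest of the three terms proves the theorem. ∎

## Appendix C. Proofs for general constraints

### C.1 Proof of Theorem 4.1

For the lower bound, apply Lemma A.2(a) with $q=\frac\mu2\|\cdot-o\|^2$ to pairs in $\Pi_X(o)$, and take the supremum over $o$. The center $o$ can be absorbed into the mean of $z$, so the single loss map $\frac\mu2\|x\|^2-\langle z,x\rangle$ suffices.

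For the upper bound, assume $t=t(X)<\infty$. We first show that each $w$ in the relative interior of $\operatorname{conv}X$ belongs to $\operatorname{conv}\Pi_X(o)$ for some $o$. Translate so that $w=0$, and let $V$ be the span of $X$. For $o\in V$, define

$$\Phi(o)=\max_{x\in X}\big(2\langle o,x\rangle-\|x\|^2\big).$$

This function is finite and convex, and the maximum is attained exactly on $\Pi_X(o)$. It is coercive on $V$, because the convex hull of some finite subset of $X$ contains a neighborhood of $0$ in $V$.

Let $o$ minimize $\Phi$. Near $o$, the maximum may be restricted to a compact subset of $X$. Danskin's formula for the subdifferential of a maximum then gives $0\in\partial\Phi(o)=2\operatorname{conv}\Pi_X(o)$, as claimed.

Thus $w$ is the mean of a random point $\xi\in X$ with $\|\xi-w\|\le t$. Smoothness gives

$$F^\star\le\mathbb EF(\xi)\le F(w)+Lt^2/2.$$

By continuity, $F^\star\le F(w)+Lt^2/2$ for all $w\in\operatorname{conv}X$. If $w$ is the midpoint of $x,y\in T_s$, strong convexity also gives $F(w)\le F^\star+s-\mu\|x-y\|^2/8$. Therefore

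$$(\operatorname{diam}T_s)^2\le4\kappa t^2+8s/\mu.$$

Apply Lemma A.1 with $U^2=4\kappa t^2+8\epsilon/\mu$ and $W=CU\sqrt d$. ∎

### C.2 Proof of Theorem 4.2

By Theorem 4.1, it suffices to estimate $t(X_R)$. In this subsection, constants may depend on $K$, and $R$ is sufficiently large. Put $P_R=\operatorname{conv}X_R$.

**Lemma C.1.** *Every point of $RK$ is within a constant distance $C_0$ of $X_R$. Every edge of $P_R$ is parallel to a nonzero integer vector of norm at most $t(X_R)$.*

*Proof.* Let $B(z_0,r_0)\subseteq K$ and $\lambda=\sqrt d/(2Rr_0)\le1$. For $w\in RK$, the ball $(1-\lambda)w+\lambda B(Rz_0,Rr_0)$ lies in $RK$. Its radius is $\sqrt d/2$, so it contains an integer point. Its center is within $\lambda R\operatorname{diam}K$ of $w$, and this distance does not depend on $R$.

For the second claim, let $x,y$ be consecutive points of $X_R$ on the edge. Choose $a$ so that $\langle a,\cdot\rangle$ is maximized over $P_R$ exactly on that edge. For large $\xi$, the points of $X_R$ nearest to $(x+y)/2+\xi a$ are $x$ and $y$. ∎

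*Part 1.* Write $K=\{x:Ax\le b\}$ with $A$ integral. Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$, and let $x,y\in\Pi_{X_R}(o)$.

Following [4], let $\mathcal C$ be the cone of vectors $h$ such that each entry of $(h,Ah)$ is zero or has the sign of the corresponding entry of $(x-y,A(x-y))$. This cone is pointed. By Cramer's rule, its extreme rays have integer generators with entries bounded by $\Delta$. By Carathéodory's theorem, $x-y=\sum_i\lambda_ig_i$ for at most $d$ such generators, with $\lambda_i\ge0$.

Put $w=\sum_i\lfloor\lambda_i/2\rfloor g_i$. Both $w$ and $x-y-w$ lie in $\mathcal C$. So each entry of $A(x-w)$ and of $A(y+w)$ lies between the corresponding entries of $Ax$ and $Ay$. Hence $x-w$ and $y+w$ belong to $X_R$, and Lemma B.1 gives

$$\|x-y\|\le\|x-y-2w\|\le2d^{3/2}\Delta.$$

Thus $t(X_R)$ is bounded independently of $R$.

*Part 2.* Suppose $t(X_R)$ is bounded along a sequence $R\to\infty$. By Lemma C.1, $P_R/R$ converges to $K$ in Hausdorff distance, so it is eventually full-dimensional. Along the sequence, its edge directions belong to a fixed finite set of integer vectors. The direction space of a facet is spanned by its edges. So all facets have outer normals in a fixed finite set $\mathcal N\subseteq\mathbb Z^d\setminus\{0\}$. Define

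$$Q=\Big\{x:\langle a,x\rangle\le\max_{y\in K}\langle a,y\rangle\ \text{ for all }a\in\mathcal N\Big\}\supseteq K.$$

An interior point of $Q$ satisfies these inequalities strictly. For large $R$ in the sequence, it therefore satisfies every facet inequality of $P_R/R$, and so it lies in $K$. Taking closures gives $Q=K$. Thus $K$ is a polytope with rational normals.

*Part 3.* Set $p=2$ in the positively curved case, and let $z$ maximize the last coordinate over $K$. Both kinds of bodies have the following properties for some $\alpha,\beta>0$:

$$B\Big(\frac{x+y}2,\ \alpha\|x-y\|^p\Big)\subseteq K\qquad\text{for all }x,y\in K,\tag{5}$$

$$z+se_1-\beta s^pe_d\in K\qquad\text{for all small }s>0.\tag{6}$$

For the $\ell_p$ ball, (5) follows from Clarkson's inequality $\|\frac{x+y}2\|_p^p+\|\frac{x-y}2\|_p^p\le1$ and the equivalence of norms. Property (6) holds with $\beta=1$.

For a positively curved body, we use Blaschke's rolling theorem [12, Section 3.2]. It says that $K$ is an intersection of balls of one fixed radius, and that each boundary point lies on a ball of another fixed radius contained in $K$. These two statements give (5) and (6), respectively.

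We show that $t(X_R)=\Theta(R^{1-1/p})$.

For the upper bound, let $x,y\in\Pi_{X_R}(o)$, and suppose $\alpha\|x-y\|^p/R^{p-1}\ge\sqrt d/2$. By (5), the coordinatewise floor and ceiling of $(x+y)/2$ both lie in $X_R$. Lemma B.1 then gives $\|x-y\|\le\sqrt d$. Hence $t(X_R)=O(R^{1-1/p})$.

For the lower bound, write $t=t(X_R)$, which is at least $1$ by Lemma C.1. Let $x$ be a vertex of $P_R$ maximizing $x_d+x_1/(2t)$. Then $x$ also maximizes $x_d$. Otherwise, by Lemma C.1, some edge leaving $x$ would have an integer direction $g$ with $g_d\ge1$ and $|g_1|\le t$. Moving along that edge would increase $x_d+x_1/(2t)$.

It follows that $x_d\ge Rz_d-C_0$. Applying (5) to $x/R$ and $z$ gives $\alpha\|x-Rz\|^p/R^{p-1}\le C_0/2$. So $\|x-Rz\|\le C_1R^{1-1/p}$ for a constant $C_1$.

Now take $s=(C_1+2)R^{-1/p}$. By (6) and Lemma C.1, some $y\in X_R$ lies within $C_0$ of $R(z+se_1-\beta s^pe_d)$. For large $R$,

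$$y_1-x_1\ge R^{1-1/p},\qquad x_d-y_d\le\beta(C_1+2)^p+C_0.$$

The choice of $x$ gives $y_1-x_1\le2t(x_d-y_d)$. Therefore $t=\Omega(R^{1-1/p})$. ∎
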